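# A direct proof of the KKT error bound in nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the local error bound of Hager and Mico-Umutesi for nonlinear programs. Near a KKT point where the data are twice differentiable and the second-order sufficient condition holds, the distance to the solution and to its set of multipliers is at most a constant times the KKT residual. No constraint qualification, strict complementary slackness, or uniqueness of multipliers is assumed. The proof is a single nearest point argument that treats the primal and dual errors together. It uses the definition of the derivative and compactness in Euclidean space, and needs neither a stability theorem nor Hoffman's bound for linear inequalities. The two local bounds for a smooth residual, valid when the variables and their multipliers are nonnegative, follow quickly. One more paragraph gives the known extension to noncritical multipliers.

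**Keywords** Error bounds · KKT conditions · Second-order sufficient conditions · Nonunique multipliers · Nonlinear programming

## 1 Introduction

If a system of equations has an injective Jacobian at a solution, there is a familiar way to show that the residual bounds the error. Assume the opposite, divide the errors by their lengths, and pass to a limit to obtain a unit vector in the null space of the Jacobian. For the optimality conditions of a constrained problem, this argument stalls. The multipliers need not be unique, so the linearized conditions can have nonzero solutions. In this paper, we show that the argument goes through when the error is measured from a suitable face of the multiplier set.

The problem is

$$\min\{f(x) : h(x)=0,\ x\ge 0,\ x\in\mathbb R^n\}, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ continuously differentiable. Write $z=(x,\lambda,\mu)$ and $\mathcal L(z)=f(x)+\lambda^{\mathsf T}h(x)-\mu^{\mathsf T}x$. The Karush–Kuhn–Tucker (KKT) conditions are

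$$\nabla_x\mathcal L(z)=0,\quad h(x)=0,\quad x\ge0,\quad \mu\ge0,\quad \mu^{\mathsf T}x=0. \tag{1.2}$$

Fix a solution $z^*=(x^*,\lambda^*,\mu^*)$ of (1.2), and let $\mathcal M$ be the closed convex set of all $(\lambda,\mu)$ for which $(x^*,\lambda,\mu)$ solves (1.2). The error at $z$ is

$$e(z)=\|x-x^*\|+\|\lambda-\hat\lambda\|+\|\mu-\hat\mu\|,$$

where $(\hat\lambda,\hat\mu)$ is the point of $\mathcal M$ nearest to $(\lambda,\mu)$. With $\Phi_i(x,\mu)=\min\{x_i,\mu_i\}$, the KKT residual is

$$E_1(z)=\sqrt{\|\nabla_x\mathcal L(z)\|^2+\|h(x)\|^2+\|\Phi(x,\mu)\|^2}.$$

The main theorem of Hager and Mico-Umutesi [3, Theorem 3.1] says that if $f$ and $h$ are twice differentiable at $x^*$ and the second-order sufficient condition holds at $z^*$, then there is a constant $c$ such that

$$e(z)\le cE_1(z)\quad\text{for all } z \text{ in a neighborhood of } z^*. \tag{1.3}$$

Our aim is a simpler proof of this theorem. The bounds in this paper are known, and the contribution is the argument.

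In [3], the bound is derived from a stability theorem of Hager and Gowda [2], which carries most of the work. Izmailov and Solodov [8] show that (1.3) is equivalent to noncriticality of the multiplier, a condition weaker than second-order sufficiency. Izmailov, Kurennoy, and Solodov [6] allow less smooth data, while Mordukhovich and Sarabi [10] treat piecewise linear composite problems. A recent application to stabilized sequential quadratic programming appears in Wu, Wang, and Hu [12].

The most direct earlier argument that we know is that of Hang, Mordukhovich, and Sarabi [4, Theorem 3.1]. It is written for the second-order cone, and becomes shorter for the orthant, where it has two stages.

1. The error in $x$ is bounded by contradiction. The points are shifted to restore complementarity, Hoffman's bound [5] shows that the multiplier errors divided by $\|x-x^*\|$ stay bounded, and monotonicity of the normal cone gives an inequality that conflicts with the second-order condition.
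2. Hoffman's bound is applied again to estimate the error in the multipliers.

The proofs for noncritical multipliers likewise obtain a primal estimate first and then appeal to Hoffman's bound.

Our proof has one stage and quotes no error bound. Along a sequence that violates (1.3), we fix which argument attains each minimum in $\Phi$. This selects a face of $\{x^*\}\times\mathcal M$, and we divide by the distance to that face. The scaled errors are then unit vectors, so their boundedness needs no proof. The $x$ and $\mu$ parts of their limit have disjoint supports, so the second-order condition forces the $x$ part to vanish, with no shift or monotonicity argument. Finally, a half step from the nearest point of the face in the limiting direction gives a nearer point of the face, which is impossible.

Several ingredients have precedents. Splitting a complementarity system into finitely many pieces is a standard device, used by Robinson [11] and in the work on noncritical multipliers. Scaling by the distance to a nonisolated solution set belongs to the theory of noncritical solutions of equations; see Izmailov, Kurennoy, and Solodov [7] and Fischer, Izmailov, and Jelitte [1]. When the multiplier is unique, it is customary to reach a contradiction by stepping along the limiting direction to a second multiplier, as in Liu and Hu [9, Appendix D.6]. We have not seen the choice of face and the half step combined to prove (1.3) without Hoffman's bound.

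Section 2 lists the assumptions, and Sect. 3 contains the entire proof of (1.3). The later sections are supplements. Section 4 deduces the two other error bounds of [3], Sect. 5 recovers the stability estimate and the form of the constant in [3], and Sect. 6 treats noncritical multipliers and general inequality constraints. The active set algorithm of [3] is a separate topic and is not considered.

**Notation** *Gradients of scalar functions are columns, $\nabla h$ is the $m\times n$ Jacobian, and $\|\cdot\|$ is the Euclidean norm. The $i$th component of $x_k$ is $x_{ki}$, and $\mathcal A^c=\{1,\dots,n\}\setminus\mathcal A$. Vector inequalities are componentwise. We write $a_k\ge o(t_k)$ when $a_k\ge r_k$ for some sequence with $r_k/t_k\to0$.*

## 2 Assumptions at the KKT point

Set $J=\nabla h(x^*)$ and $H=\nabla_x^2\mathcal L(z^*)$, and define the critical cone

$$\mathcal C=\{w\in\mathbb R^n : Jw=0,\ \ w_i=0 \text{ if } \mu_i^*>0,\ \ w_i\ge0 \text{ if } \mu_i^*=x_i^*=0\}.$$

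We use the three assumptions of [3]:

- **A1.** The functions $f$ and $h$ have second derivatives at $x^*$.
- **A2.** The point $z^*$ satisfies (1.2).
- **A3.** For some $\alpha>0$, we have $w^{\mathsf T}Hw\ge\alpha\|w\|^2$ for all $w\in\mathcal C$.

In [3] it is also assumed that $x^*$ is a local minimizer. We will not need this.

## 3 The error bound for $E_1$

Assume (A1)–(A3), and let $\mathcal S=\{x^*\}\times\mathcal M$. Suppose that (1.3) fails for every $c$. Since $e(z)\le\sqrt3\,\operatorname{dist}(z,\mathcal S)$, there are points $z_k=(x_k,\lambda_k,\mu_k)\to z^*$ with

$$\operatorname{dist}(z_k,\mathcal S)>kE_1(z_k). \tag{3.1}$$

*Step 1: Choose a face.* Pass to a subsequence on which $\mathcal A=\{i: x_{ki}\le\mu_{ki}\}$ does not depend on $k$. Then $\Phi_i(x_k,\mu_k)$ equals $x_{ki}$ on $\mathcal A$ and $\mu_{ki}$ on $\mathcal A^c$. Since $\Phi(x_k,\mu_k)\to\Phi(x^*,\mu^*)=0$,

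$$x_i^*=0 \text{ on } \mathcal A,\qquad \mu_i^*=0 \text{ on } \mathcal A^c. \tag{3.2}$$

Hence the closed set

$$\mathcal F=\{(x^*,\lambda,\mu) : \nabla f(x^*)+J^{\mathsf T}\lambda=\mu,\ \ \mu\ge0,\ \ \mu_i=0 \text{ on } \mathcal A^c\}$$

satisfies $z^*\in\mathcal F\subset\mathcal S$. Let $\bar z_k=(x^*,\bar\lambda_k,\bar\mu_k)$ be a point of $\mathcal F$ nearest to $z_k$, and put $t_k=\|z_k-\bar z_k\|$. We have $\operatorname{dist}(z_k,\mathcal S)\le t_k\le\|z_k-z^*\|$, so (3.1) gives $0<t_k\to0$ and $E_1(z_k)=o(t_k)$. By compactness of the unit sphere, along a further subsequence,

$$z_k=\bar z_k+t_kd+o(t_k),\qquad d=(w,u,v),\quad \|d\|=1. \tag{3.3}$$

*Step 2: Show that $w=0$.* Subtract $\nabla_x\mathcal L(\bar z_k)=0$ from $\nabla_x\mathcal L(z_k)$. By (A1), (3.3), and $\lambda_k\to\lambda^*$,

$$
\begin{aligned}
\nabla_x\mathcal L(z_k)&=\nabla f(x_k)-\nabla f(x^*)+(\nabla h(x_k)-J)^{\mathsf T}\lambda_k+J^{\mathsf T}(\lambda_k-\bar\lambda_k)-(\mu_k-\bar\mu_k)\\
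&=t_k(Hw+J^{\mathsf T}u-v)+o(t_k).
\end{aligned}
$$

Also $h(x_k)=t_kJw+o(t_k)$, while $\Phi_i(x_k,\mu_k)$ equals $t_kw_i+o(t_k)$ on $\mathcal A$ and $t_kv_i+o(t_k)$ on $\mathcal A^c$. All these residuals are $o(t_k)$, because $E_1(z_k)$ is. Therefore

$$Hw+J^{\mathsf T}u=v,\qquad Jw=0,\qquad w_i=0 \text{ on } \mathcal A,\qquad v_i=0 \text{ on } \mathcal A^c. \tag{3.4}$$

Both $x_k$ and $\mu_k$ are at least $\Phi(x_k,\mu_k)=o(t_k)$, so (3.3) also gives

$$x^*+t_kw\ge o(t_k),\qquad \bar\mu_k+t_kv\ge o(t_k). \tag{3.5}$$

If $x_i^*=0$, then $w_i\ge0$ by (3.5). If $\mu_i^*>0$, then $i\in\mathcal A$ by (3.2), and $w_i=0$. Thus $w\in\mathcal C$. By (3.4), $w^{\mathsf T}Hw=w^{\mathsf T}v-(Jw)^{\mathsf T}u=0$, and (A3) yields $w=0$.

*Step 3: Take a half step.* Now $w=0$, $J^{\mathsf T}u=v$, and $v_i=0$ on $\mathcal A^c$. Hence $\bar z_k+\frac12t_kd$ satisfies all the equations defining $\mathcal F$. For large $k$ it also satisfies the sign constraints. This is clear for the components with $v_i\ge0$, and if $v_i<0$, then (3.5) gives

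$$\bar\mu_{ki}+\tfrac12t_kv_i\ \ge\ \tfrac12t_k|v_i|+o(t_k)\ >\ 0.$$

So $\bar z_k+\frac12t_kd\in\mathcal F$ for large $k$. As $t_k$ is the distance from $z_k$ to $\mathcal F$, (3.3) implies

$$t_k\le\|z_k-\bar z_k-\tfrac12t_kd\|=\tfrac12t_k+o(t_k).$$

This contradiction proves the theorem.

**Theorem 3.1** *Under* (A1)–(A3), *there are a constant $c$ and a neighborhood $\mathcal N$ of $(x^*,\lambda^*,\mu^*)$ such that*

$$\|x-x^*\|+\|\lambda-\hat\lambda\|+\|\mu-\hat\mu\|\le cE_1(x,\lambda,\mu)$$

*for every $(x,\lambda,\mu)\in\mathcal N$, with no sign restriction on $x$ or $\mu$. Here $(\hat\lambda,\hat\mu)$ is the projection of $(\lambda,\mu)$ onto $\mathcal M$.*

## 4 The error bounds for $E_0$

The other estimator in [3] is

$$E_0(z)=\sqrt{\|\nabla_x\mathcal L(z)\|^2+\|h(x)\|^2+(\mu^{\mathsf T}x)^2},\qquad x\ge0,\quad\mu\ge0.$$

It suffices to compare it with $E_1$. The scalar estimates below are essentially those of [3, Sect. 4]. Write $\Phi=\Phi(x,\mu)$. For $x\ge0$ and $\mu\ge0$, we have $\Phi\ge0$ and

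$$\Phi_i^2\le\Phi_i\max\{x_i,\mu_i\}=x_i\mu_i. \tag{4.1}$$

Summing gives $\|\Phi\|^2\le\mu^{\mathsf T}x\le E_0$. Near $z^*$ we have $E_0\le1$, and so $E_1^2\le E_0^2+E_0\le2E_0$.

Suppose also that strict complementary slackness holds, meaning that $\max\{x_i^*,\mu_i^*\}>0$ for each $i$. Then there is $\sigma\in(0,1]$ with $\max\{x_i,\mu_i\}\ge\sigma$ for all $i$ and all $z$ near $z^*$. The equality in (4.1) gives $\|\Phi\|\le\sum_i\Phi_i\le\mu^{\mathsf T}x/\sigma$, and so $E_1\le E_0/\sigma$. Inserting these two comparisons into Theorem 3.1, we recover Theorems 4.1 and 4.2 of [3].

**Theorem 4.1** *Assume* (A1)–(A3), *and let $c$ be as in Theorem 3.1. For all $z$ sufficiently near $z^*$ with $x\ge0$ and $\mu\ge0$,*

$$e(z)\le c\sqrt{2E_0(z)}.$$

*If strict complementary slackness holds, then also $e(z)\le(c/\sigma)E_0(z)$ for all such $z$, with $\sigma$ as above.*

## 5 Stability and the form of the constant

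In [3], the error bound is a consequence of stability. Here the order can be reversed. Given $y=(y_1,y_2,y_3)$, suppose that $z_0=(x_0,\lambda_0,\mu_0)$ solves the perturbed KKT system

$$\Phi(x_0+y_1,\mu_0)=0,\qquad h(x_0)+y_2=0,\qquad \nabla_x\mathcal L(z_0)+y_3=0. \tag{5.1}$$

The minimum of two numbers is 1-Lipschitz in each of them. Hence $\|\Phi(x_0,\mu_0)\|\le\|y_1\|$ and $E_1(z_0)\le\|y\|$. Theorem 3.1 now gives the stability estimate of Hager and Gowda for (1.1).

**Corollary 5.1** *Assume* (A1)–(A3), *and let $c$ and $\mathcal N$ be as in Theorem 3.1. Every solution $z_0\in\mathcal N$ of* (5.1) *satisfies $e(z_0)\le c\|y\|$.*

The constant in [3, Theorem 3.1] is written as $1+4\gamma$, where $\gamma$ is an unspecified constant in the stability inequality

$$e(z)\le\|x-x_0\|+\|\lambda-\lambda_0\|+\|\mu-\mu_0\|+\gamma\|y\|, \tag{5.2}$$

stated there for solutions of (5.1) with $z_0$ near $z^*$ and $y$ small. Since $\gamma$ may always be increased, the content of that theorem is (1.3).

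The relation between the constants is also easy to recover. Given $z$, put $r=\Phi(x,\mu)$ and make the standard shift (see, for example, [4])

$$z_0=(x,\lambda,\mu-r),\qquad y=-\bigl(r,\ h(x),\ \nabla_x\mathcal L(z)+r\bigr).$$

Then (5.1) holds, $\|\mu-\mu_0\|\le E_1(z)$, and $\|y\|\le E_1(z)+\|r\|\le2E_1(z)$. Moreover, $z_0\to z^*$ and $y\to0$ as $z\to z^*$. Thus, for any $\gamma$ for which (5.2) is valid, (1.3) holds with $c=1+2\gamma$, and hence with $1+4\gamma$.

## 6 Noncritical multipliers and general constraints

Following Izmailov and Solodov [8], call $(\lambda^*,\mu^*)$ *noncritical* if $w=0$ in every solution $(w,u,v)$ of

$$
\begin{gathered}
Hw+J^{\mathsf T}u=v,\qquad w\in\mathcal C,\qquad v_i=0 \ \text{ if } x_i^*>0,\\
v_i\ge0 \ \text{ and } \ v_iw_i=0 \ \text{ if } x_i^*=\mu_i^*=0.
\end{gathered}
\tag{6.1}
$$

Their result that this condition implies (1.3) can also be proved without Hoffman's bound.

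**Proposition 6.1** *The conclusion of Theorem 3.1 holds if* (A1) *and* (A2) *are satisfied and $(\lambda^*,\mu^*)$ is noncritical.*

*Proof* In Sect. 3, (A3) was used only to conclude that $w=0$ at the end of Step 2. At that point we have (3.4), (3.5), and $w\in\mathcal C$. By (3.5), we can fix $k$ so large that $\bar\mu_{ki}>0$ whenever $v_i<0$. Choose $s>0$ with $v+s\bar\mu_k\ge0$, and put

$$u'=u+s(\bar\lambda_k-\lambda^*),\qquad v'=v+s(\bar\mu_k-\mu^*).$$

Since $\bar z_k$ and $z^*$ both lie in $\mathcal F$, the triple $(w,u',v')$ still satisfies (3.4). Hence $v_i'w_i=0$ for every $i$. If $x_i^*>0$, then $i\in\mathcal A^c$ by (3.2), so $v_i'=0$. If $\mu_i^*=0$, then $v_i'=v_i+s\bar\mu_{ki}\ge0$. Thus $(w,u',v')$ solves (6.1), and $w=0$. Step 3 completes the proof. □

It is remarked in [3] that the constraint $x\ge0$ may be replaced by $g(x)\ge0$. This is true of our proof as well. Let $g$ be as smooth as $h$, and put $G=\nabla g(x^*)$. Use the Lagrangian $f+\lambda^{\mathsf T}h-\mu^{\mathsf T}g$ and the residual $\Phi(g(x),\mu)$. In every sign or support condition, including those defining $\mathcal C$ and $\mathcal A$, replace $x_k$, $x^*$, and $w$ by $g(x_k)$, $g(x^*)$, and $Gw$.

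The stationarity equation in $\mathcal F$ becomes $\nabla f(x^*)+J^{\mathsf T}\lambda=G^{\mathsf T}\mu$. In Step 2, the term $-(\mu_k-\bar\mu_k)$ becomes

$$-(\nabla g(x_k)-G)^{\mathsf T}\mu_k-G^{\mathsf T}(\mu_k-\bar\mu_k),$$

whose first part supplies the contribution of $g$ to $Hw$. The first equation of (3.4) is then $Hw+J^{\mathsf T}u=G^{\mathsf T}v$, so $w^{\mathsf T}Hw=(Gw)^{\mathsf T}v=0$. By (A3), $w=0$ and $J^{\mathsf T}u=G^{\mathsf T}v$, and Step 3 applies as before.

## 7 Conclusions

At a KKT point where the data are twice differentiable and the second-order sufficient condition holds, the local bound (1.3) follows from one linearization about the nearest point of a face of $\{x^*\}\times\mathcal M$. The second-order condition excludes a limiting direction with a nonzero primal part, and a half step within the face excludes a purely dual one. The half step takes the place of Hoffman's bound in earlier proofs. The bounds for $E_0$ and the stability estimate are short consequences. As in [3], the constant and the neighborhood are shown to exist but are not computed.
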